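# An Exact Uncertainty Threshold for Constrained Stochastic Linear-Quadratic Control with Markov-Modulated Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Gao, Li and Shi solved a linearly constrained stochastic linear-quadratic problem on the infinite horizon for a scalar state and i.i.d. coefficients, under the hypothesis that the Riccati iterates stay bounded. We replace that hypothesis by an exact threshold. We also allow any state dimension, closed nonconvex gain sets, and coefficients driven by an observed Markov factor. The factor must satisfy a continuity and a drift condition; these hold for finite hidden Markov models and for stable Gaussian autoregressive and stochastic-volatility models. The weights must be positive in the state and nondegenerate in the control. We prove that the optimal cost is finite at every initial condition if and only if a number $\rho$, which does not depend on the weights, is less than one. In that case the extended Riccati equation has a unique solution in a natural growth class, value iteration converges geometrically, and the optimal feedback is exponentially mean-square stabilizing. Otherwise the cost grows at least linearly with the horizon at some initial condition.

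## I. Introduction

This paper concerns linear-quadratic (LQ) control of the system $x_{t+1}=A_tx_t+B_tu_t$ when the coefficients are random and serially correlated and the ratio $u_t/|x_t|$ is constrained. Such models arise in portfolio selection, where returns are predictable and positions are restricted. On an infinite horizon, the first question is whether a finite cost can be achieved at all.

Without constraints, Athans, Ku and Gershwin [2] answered this question for scalar i.i.d. systems by their uncertainty threshold principle. Discounting is treated in [3] and vector states in [4]. Jia, Ni and Wang [5] bound the best mean-square decay rate under i.i.d. noise. Markov jump systems on Borel spaces, with bounded coefficients, are studied in [6], [7]. In continuous time, Lin and Touzi [8] allow general bounded random coefficients and assume a uniform bound on the optimal cost of the homogeneous problem.

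With constraints, the explicit results concern a scalar state. In continuous time, Chen and Zhou [9] characterized stabilizability under cone constraints for constant coefficients, and Hu and Zhou [10] solved the finite-horizon problem with random coefficients. State-dependent linear constraints appear in [11]. Hu, Shi and Xu [12] reached the infinite horizon for bounded random coefficients, assuming that the uncontrolled system is dissipative.

The closest work is that of Wu, Gao, Li and Shi [1]. They solved the discrete-time problem under the constraint $Hu_t\le d|x_t|$ by two coupled Riccati equations. Their finite-horizon solution admits correlated coefficients. Their infinite-horizon solution [1, Theorem 3] requires i.i.d. coefficients, a positive definite weight, $\mathrm{Cov}[B]\succ0$, and a bound on the Riccati iterates. They observe that the classical threshold principle fails under constraints, and propose a numerical test and a sufficient condition instead. For autoregressive coefficients, even the first iterate can be unbounded in the factor, although the problem is solvable (Example 1).

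We extend the solution of [1] under Assumptions 1–3 below. These require continuous data, a drift condition on an observed Markov factor, and weights that are positive in the state and nondegenerate in the control.

- First, Theorem 2 shows that the inequality $\rho<1$ is equivalent to solvability of the Riccati equation, to finite cost, to sublinear growth of the iterates, and to asymptotic mean-square stabilizability. The last three properties need only hold at each initial condition separately. The coefficients may be unbounded, the gain sets may be unbounded and nonconvex, the state may be a vector, and no irreducibility is assumed.
- Second, below the threshold we obtain uniqueness in a growth class, geometric convergence of value iteration, and exponential stability. Theorem 3 of [1] gives existence and asymptotic stability.
- Third, Theorem 3 gives a dual formula for $\rho$ and growth bounds for the cost when $\rho\ge1$. Examples show that both bounds are sharp at $\rho=1$, and that the drift exponent cannot be allowed to equal one.

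Several tools are borrowed. State separation comes from [1], [10], and semicontinuous dynamic programming from [13]. The number $\rho$ is a Collatz–Wielandt number, as in nonlinear Perron–Frobenius theory [14] and risk-sensitive control [15], [16]. We also use relaxed limits [17], a drift condition akin to that of [18], and the device of adding an auxiliary function to the value function to get a Lyapunov function [19]. The passage from finite cost to exponential decay is in the spirit of Datko [20]. The main new step is the stopping argument of Lemma 6, which handles unbounded gains and unbounded coefficients together.

Section II sets up the problems, and Sections III and IV solve them. Section V specializes to a scalar state, Section VI gives examples, and Section VII concludes.

*Notations.* A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\|\cdot\|$ the operator norm. We write $x_\pm=\max\{\pm x,0\}$ and $\mathrm E_t=\mathrm E[\,\cdot\mid\mathcal F_t]$. The optimal value of a problem $(\mathcal P)$ is $v(\mathcal P)$. Upper and lower semicontinuous are abbreviated to usc and lsc. Expectations of nonnegative variables may be infinite.

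## II. Problem Formulations

### A. Problem with Finite Time Horizon

Consider the system
$$x_{t+1}=A_tx_t+B_tu_t,\qquad x_t\in\mathbb R^N,\quad u_t\in\mathbb R^n .\tag{1}$$
The coefficients are driven by a factor $\xi_t$ in a metric space $\Xi$. The initial condition $(x_0,\xi_0)$ is deterministic, and $\mathcal F_t$ is generated by $(\xi_{k+1},A_k,B_k)$, $k<t$. Given $\mathcal F_t$, the triple $(\xi_{t+1},A_t,B_t)$ has law $P(\xi_t;\cdot)$.

We write $\mathrm E_\xi$ for expectation over a triple $(\eta,A,B)$ with law $P(\xi;\cdot)$, and put $\Lambda=1+\|A\|^2+\|B\|^2$.

**Assumption 1.** The map $\xi\mapsto P(\xi;\cdot)$ is weakly continuous. There are $\kappa\in(0,1)$ and a continuous $W:\Xi\to[1,\infty)$ with compact sublevel sets such that, for every $p\ge1$,
$$\mathrm E_\xi[\Lambda W(\eta)^p]\le c_pW(\xi)^{\kappa p}\tag{2}$$
with a constant $c_p$, and the left side is continuous in $\xi$.

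The following models satisfy this assumption.

- *I.i.d. coefficients, or coefficients modulated by a finite Markov chain,* with finite second moments. Take $\Xi$ finite and $W=1$.
- *Finite hidden Markov models* with square-integrable emissions $(A_t,B_t)$. Take for $\xi_t$ the conditional law of the hidden state, and $W=1$. Continuity follows from Bayes' formula and dominated convergence.
- *Stable linear factor models.* Let $\xi_{t+1}=\Phi\xi_t+\Gamma\varepsilon_t$, where $\Phi$ has spectral radius below one and the $\varepsilon_t$ are i.i.d. with all exponential moments finite. Choose a norm with $|\Phi\xi|_*\le\phi|\xi|_*$, where $0<\phi<1$. Let $(A_t,B_t)$ be a continuous function of $(\xi_t,\varepsilon_t)$ with $\Lambda\le ae^{\beta(|\xi|_*+|\varepsilon|)}$. Then $W=e^{\alpha|\xi|_*}$ works with $\kappa=\phi+\beta/\alpha$ for large $\alpha$. This covers Gaussian ARMA and log-normal stochastic-volatility coefficients with an observed factor.

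Let $\mathbb S$ be the unit sphere of $\mathbb R^N$ and $Z=\mathbb S\times\Xi$, with points $z=(s,\xi)$. A control is *admissible* if each $u_t$ is $\mathcal F_t$-measurable and
$$u_t\in|x_t|\,\mathcal K(z_t),\qquad z_t=(x_t/|x_t|,\xi_t),\tag{3}$$
with $u_t=0$ when $x_t=0$.

**Assumption 2.** The sets $\mathcal K(z)\subset\mathbb R^n$ are nonempty, their graph is closed, and $\sup_z\operatorname{dist}(0,\mathcal K(z))<\infty$. If $z_j\to z$, every point of $\mathcal K(z)$ is a limit of points $K_j\in\mathcal K(z_j)$.

Every fixed nonempty closed set qualifies, so cardinality constraints and finite sets of gains are included. The constraint of [1] is the case $\mathcal K=\{K:HK\le d\}$. That paper permits nonzero controls at $x_t=0$, but these never lower the cost.

The stage cost is
$$\ell_t=\begin{pmatrix}u_t\\x_t\end{pmatrix}'C(\xi_t)\begin{pmatrix}u_t\\x_t\end{pmatrix},\qquad C=\begin{pmatrix}R&S\\S'&Q\end{pmatrix}.$$

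**Assumption 3.** The symmetric matrix $C(\xi)$ is bounded and continuous. For some $\delta>0$ and all $\xi$,
$$C(\xi)\succeq\operatorname{diag}(0,\delta I_N),\qquad R(\xi)+\mathrm E_\xi[B'B]\succeq\delta I_n .$$

This holds for every constant $C\succ0$, with no condition on $B$. It also allows $R=0$ when $\mathrm E_\xi[B'B]$ is uniformly positive definite. Assumptions 1–3 are in force throughout Sections III–V.

The finite-horizon problem, over admissible controls, is
$$(\mathcal P^T)\qquad\min\ \mathrm E\Big[\sum_{t=0}^{T-1}\ell_t+\delta|x_T|^2\Big].$$

### B. Problem with Infinite Time Horizon

Our main object is
$$(\mathcal P^\infty)\qquad\min\ \mathrm E\Big[\sum_{t=0}^{\infty}\ell_t\Big].$$
Since $\ell_T\ge\delta|x_T|^2$, every admissible control satisfies
$$v(\mathcal P^T)\le\sum_{t=0}^{T}\mathrm E\,\ell_t .\tag{4}$$
Thus $v(\mathcal P^T)$ lies between the values for horizons $T$ and $T+1$ with zero terminal weight, which are the ones used in [1].

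## III. Solution Scheme for Problem $(\mathcal P^T)$

### A. The Riccati Operator

For a Borel function $V\ge0$ on $Z$, put $V[x,\xi]=|x|^2V(x/|x|,\xi)$ and $V[0,\xi]=0$. We regard $W$ as a function on $Z$, and call $V$ *tempered* if $V\le aW^p$ for some $a$ and some $p\ge1$.

Let $\ell(z,K)\ge\delta$ be the stage cost at state $s$, factor $\xi$ and control $K$. Define
$$\mathcal M_KV(z)=\mathrm E_\xi V[As+BK,\eta],$$
$$\mathcal TV(z)=\inf_{K\in\mathcal K(z)}\{\ell(z,K)+\mathcal M_KV(z)\},\qquad\mathcal HV(z)=\inf_{K\in\mathcal K(z)}\mathcal M_KV(z).$$
If $K$ is a function on $Z$, then $\mathcal M_KV(z)$ means $\mathcal M_{K(z)}V(z)$. These operators are monotone, and $\mathcal H$ is positively homogeneous.

**Lemma 1.** *Put $p_0=2/(1-\kappa)$. There are constants $b_0$ and $b_p$, $p\ge1$, with the following properties.*

*(a) For all $z$ and $K$, $\;1+|K|^2\le b_0\big(\ell(z,K)+\mathcal M_K1(z)+W(\xi)\big)$.*

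*(b) If $V\le aW^p$, then $\mathcal HV\le ab_pW^{\kappa p}$ and $\mathcal TV\le b_p(1+aW^{\kappa p})$.*

*(c) If $p\ge p_0$, $\epsilon>0$ and $1+|K|^2\le LW(\xi)$, then*
$$\mathcal M_KW^p(z)\le\epsilon W(\xi)^p+\epsilon^{1-p}(c_pL)^p .$$

*Proof.* Since $C\succeq0$, we have $K'RK\le2\ell(z,K)+2s'Qs$. Also $\mathrm E_\xi|BK|^2\le2\mathcal M_K1+2c_1W$. Adding these and using Assumption 3 gives (a).

From $|As+BK|^2\le\Lambda(1+|K|^2)$ and (2),
$$\mathcal M_KW^p\le c_p(1+|K|^2)W^{\kappa p}.$$
Choosing $K\in\mathcal K(z)$ of least norm gives (b).

In (c) the right side is at most $c_pLW^{p-1}$, because $1+\kappa p\le p-1$. This is at most $\epsilon W^p$ if $W\ge c_pL/\epsilon$, and at most $\epsilon^{1-p}(c_pL)^p$ otherwise. ∎

For a sequence $V_j$, define the usc function
$$V^\sharp(z)=\lim_{i\to\infty}\sup\{V_j(y):j\ge i,\ \operatorname{dist}(y,z)<1/i\}.$$
Define the lsc function $V^\flat$ in the same way with an infimum.

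**Lemma 2.** *Let $V_j$ be Borel with $0\le V_j\le aW^p$, and let $z_j\to z$.*

*(a) If $0\le\epsilon_j\to\epsilon$, then*
$$\limsup_j\inf_{K\in\mathcal K(z_j)}\{\epsilon_j\ell(z_j,K)+\mathcal M_KV_j(z_j)\}\le\inf_{K\in\mathcal K(z)}\{\epsilon\ell(z,K)+\mathcal M_KV^\sharp(z)\}.$$

*(b) If the $V_j\ge\delta$ are lsc and increase to $V$, then $\liminf_j\mathcal TV_j(z_j)\ge\mathcal TV(z)$. Moreover, the infimum defining $\mathcal TV$ is attained by a Borel function on $Z$.*

*Proof.* We first show that $K_j\to K$ implies
$$\mathcal M_KV^\flat(z)\le\liminf_j\mathcal M_{K_j}V_j(z_j)\le\limsup_j\mathcal M_{K_j}V_j(z_j)\le\mathcal M_KV^\sharp(z).\tag{5}$$
The space $\Xi$ is $\sigma$-compact, hence separable. By Skorokhod's representation, there are triples $(\eta^j,A^j,B^j)$ with laws $P(\xi_j;\cdot)$ converging almost surely to a triple $(\eta,A,B)$ with law $P(\xi;\cdot)$. Put $Y_j=V_j[A^js_j+B^jK_j,\eta^j]$.

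Almost surely, all limit points of $Y_j$ lie between $V^\flat[As+BK,\eta]$ and $V^\sharp[As+BK,\eta]$. On the event $As+BK=0$ this follows from $V_j\le aW^p$. Furthermore,
$$0\le Y_j\le D_j:=a(1+|K_j|^2)\Lambda^jW(\eta^j)^p .$$
The $D_j$ converge almost surely to an integrable $D$, and $\mathrm ED_j\to\mathrm ED$ by Assumption 1. Fatou's lemma, applied to $Y_j$ and to $D_j-Y_j$, gives (5).

For (a), approximate any $K\in\mathcal K(z)$ by $K_j\in\mathcal K(z_j)$ and use (5).

For (b), choose $K_j\in\mathcal K(z_j)$ attaining $\mathcal TV_j(z_j)$ within $1/j$. These values are bounded by Lemma 1(b). Since $V_j\ge\delta$, Lemma 1(a) shows that the $K_j$ are bounded. Pass to a subsequence that realizes the lower limit and has $K_j\to K\in\mathcal K(z)$. We have $V^\flat\ge V_i$ for each $i$, so $V^\flat\ge V$. Hence
$$\liminf_j\mathcal TV_j(z_j)\ge\ell(z,K)+\mathcal M_KV(z)\ge\mathcal TV(z).$$
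Taking $V_j=V$ shows that $\mathcal TV$ is lsc. Taking also $z_j=z$ shows that the infimum is attained.

By (5), the function $f=\ell+\mathcal M_KV$, set to $+\infty$ off the graph of $\mathcal K$, is lsc in $(z,K)$. For compact $F\subset\mathbb R^n$, the set of $z$ having a minimizer in $F$ is $\{\min_{K\in F}f=\mathcal TV\}$. This set is Borel because both functions are lsc. The Kuratowski–Ryll-Nardzewski selection theorem now gives a Borel minimizer. ∎

In particular, $\mathcal T$ preserves the class of tempered usc functions. It also preserves the class of tempered continuous functions that are at least $\delta$.

### B. State Separation

Define the Riccati iterates by $G_0=\delta$ and $G_{j+1}=\mathcal TG_j$, and put $m_j=\sup_ZG_j/W$.

**Theorem 1.** *The $G_j$ are continuous and nondecreasing in $j$, and each $m_j$ is finite. If $K_j$ is a Borel minimizer for $\mathcal TG_j$, then $u_t=|x_t|K_{T-1-t}(z_t)$ solves $(\mathcal P^T)$, and $v(\mathcal P^T)=G_T[x_0,\xi_0]$.*

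*Proof.* The first assertions follow from $G_1\ge\delta=G_0$ and Lemmas 1(b) and 2. By homogeneity, every admissible control satisfies
$$\ell_t+\mathrm E_tG_j[x_{t+1},\xi_{t+1}]\ge G_{j+1}[x_t,\xi_t],$$
with equality for $u_t=|x_t|K_j(z_t)$. Take $j=T-1-t$, take expectations, and iterate. ∎

## IV. Optimal Solution to Problem $(\mathcal P^\infty)$

### A. The Threshold and Its Certificates

Let $\mathcal L$ be the set of continuous $U$ on $Z$ such that, for some $p\ge1$, the ratio $U/W^p$ lies between two positive constants. The *threshold* is
$$\rho=\inf_{U\in\mathcal L}\ \sup_{z\in Z}\frac{\mathcal HU(z)}{U(z)}.\tag{6}$$
It is finite by Lemma 1(b), and it does not involve $C$.

For $\lambda\ge0$, a *$\lambda$-certificate* is a tempered function $h\not\equiv0$ with $\mathcal Hh\ge\lambda h$.

**Lemma 3.** *If $h$ is a $\lambda$-certificate with $\lambda>0$, then $h/W$ is bounded and $\lambda\le\rho$.*

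*Proof.* By Lemma 1(b), $h\le aW^p$ implies $h\le\lambda^{-1}ab_pW^{\max\{1,\kappa p\}}$. Finitely many repetitions bound $h/W$.

For $U\in\mathcal L$, the number $a=\sup h/U$ is therefore finite and positive. We have $\lambda h\le\mathcal Hh\le a\mathcal HU$. Dividing by $U$ and taking suprema gives $\lambda\le\sup\mathcal HU/U$. ∎

The sequence $m_j$ is nondecreasing, so it is bounded or tends to infinity. The next two lemmas treat these cases.

**Lemma 4.** *Suppose $m=\sup_jm_j<\infty$. Then $G^*=\lim_jG_j$ is continuous, $G^*=\mathcal TG^*$, and $\rho<1$.*

*For each $p\ge p_0$ there are $L,a<\infty$, $\theta\in(0,1)$ and a continuous $U$ with $W^p\le U\le aW^p$ such that every Borel minimizer $K^*$ for $\mathcal TG^*$ satisfies*
$$1+|K^*|^2\le LW,\qquad\mathcal M_{K^*}U\le\theta U,\tag{7}$$
*and*
$$0\le G^*-G_j\le am\,\theta^jW^p .\tag{8}$$

*Proof.* Monotonicity gives $G^*\le\mathcal TG^*$. Lemma 2(b) gives the reverse inequality and a Borel minimizer. Write $G_\infty=G^*$ and $K_\infty=K^*$, with the convention $\infty+1=\infty$.

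For every $j\le\infty$,
$$\ell(\cdot,K_j)+\delta\mathcal M_{K_j}1\le G_{j+1}\le mW .$$
Lemma 1(a) therefore gives $1+|K_j|^2\le LW$, with $L=b_0(m+m/\delta+1)$. By Lemma 1(c), $\mathcal M_{K_j}W^p\le\frac12W^p+b$ for a constant $b$ independent of $j$. Also $\mathcal M_{K_j}G_j\le G_{j+1}-\delta$.

Put $U_j=W^p+(b/\delta)G_j$, $a=1+bm/\delta$ and $\theta=1-1/(2a)$. Then $W^p\le U_j\le aW^p$ and
$$\mathcal M_{K_j}U_j\le U_{j+1}-\tfrac12W^p\le\theta U_{j+1}.$$
The case $j=\infty$ is (7), with $U=U_\infty$.

Using $K_j$ as a competitor in $\mathcal TG^*$ gives $G^*-G_{j+1}\le\mathcal M_{K_j}(G^*-G_j)$. By induction, $G^*-G_j\le m\theta^jU_j$, which proves (8). The convergence is thus locally uniform, so $G^*$ and $U$ are continuous. Finally, $U\in\mathcal L$ and $\mathcal HU\le\theta U$, so $\rho\le\theta$. ∎

**Lemma 5.** *If $m_j\to\infty$, there is a usc $1$-certificate $h\le W$.*

*Proof.* Put $V_j=G_j/m_j\le W$ and $h=V^\sharp\le W$. Since $G_j\le\mathcal TG_j$, Lemma 1(b) gives
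$$V_j(z)\le\inf_{K\in\mathcal K(z)}\{m_j^{-1}\ell(z,K)+\mathcal M_KV_j(z)\}\le b_1\big(m_j^{-1}+W(\xi)^\kappa\big).\tag{9}$$
Choose points $z_j$ at which $V_j\ge W/2$. By (9) and $\kappa<1$, the values of $W$ at these points are bounded. Hence the $z_j$ have a cluster point, and $h\ge1/2$ there.

Given any $z$, choose $j_i\uparrow\infty$ and $y_i\to z$ with $V_{j_i}(y_i)\to h(z)$. Apply Lemma 2(a) to the first inequality in (9) along this subsequence. Its upper relaxed limit is at most $h$, so $h(z)\le\mathcal Hh(z)$. ∎

A certificate bounds $\mathrm E[|x_t|^2W(\xi_t)]$ from below. The cost does not contain the weight $W$, so a further argument is needed to show that it diverges.

**Lemma 6.** *Let $\lambda\ge1$, and let $h\le W$ be a $\lambda$-certificate. There is a constant $b$ such that, for all $j\ge1$,*
$$h\sum_{T=1}^{j}\lambda^T\le W^{p_0}+b\,G_j\quad\text{on }Z.\tag{10}$$

*Proof.* Fix an admissible control starting from $z=(x_0,\xi_0)\in Z$, and an integer $T\ge1$. Write
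$$p=p_0,\quad W_t=W(\xi_t),\quad e_t=\mathrm E[\ell_t+|x_{t+1}|^2],\quad\gamma=2\lambda,\quad L_t=b_0\gamma^{T-t}.$$
Let $\tau$ be the first $t<T$ at which
$$|x_t|^2+|u_t|^2>L_tW_t|x_t|^2,$$
and let $\tau=T$ if there is none.

The certificate gives $\mathrm E_th[x_{t+1},\xi_{t+1}]\ge\lambda h[x_t,\xi_t]$. Iterating up to the bounded stopping time $\tau$ and using $h\le W$, we obtain
$$\lambda^Th(z)\le\mathrm E\big[\lambda^{T-\tau}W_\tau|x_\tau|^2\big].\tag{11}$$

(i) *The event $\{\tau=t\}$, $t<T$.* On this event Lemma 1(a) gives
$$L_tW_t|x_t|^2\le b_0\big(\ell_t+\mathrm E_t|x_{t+1}|^2+W_t|x_t|^2\big).$$
Since $\gamma^{T-t}\ge2$, it follows that
$$W_t|x_t|^2\le2\gamma^{-(T-t)}\big(\ell_t+\mathrm E_t|x_{t+1}|^2\big).$$
This event therefore contributes at most $2\cdot2^{-(T-t)}e_t$ to (11).

(ii) *The event $\{\tau=T\}$.* Put $y_t=\mathrm E[W_t^p|x_t|^2\mathbf 1_{\{\tau\ge t\}}]$. The contribution to (11) is at most $y_T$.

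For $t<T$, the event $\{\tau\ge t+1\}$ belongs to $\mathcal F_t$. On it, either $x_t=x_{t+1}=0$, or the gain $K=u_t/|x_t|$ satisfies $1+|K|^2\le L_tW_t$. Lemma 1(c) gives
$$y_{t+1}\le\epsilon y_t+\epsilon^{1-p}(c_pb_0)^p\gamma^{p(T-t)}\mathrm E|x_t|^2 .$$
Choose $\epsilon=\gamma^{-p-1}$ and iterate:
$$y_T\le\epsilon^TW_0^p+(c_pb_0/\epsilon)^p\sum_{t<T}\gamma^{-(T-t)}\mathrm E|x_t|^2 .$$

Now $\epsilon\le1/2$, $\gamma\ge2$ and $\mathrm E|x_t|^2\le e_t/\delta$. Combining (i) and (ii) yields
$$\lambda^Th(z)\le2^{-T}W_0^p+\tilde b\sum_{t<T}2^{-(T-t)}e_t,$$
where $\tilde b$ is independent of $T$, $z$ and the control. Summing over $T=1,\dots,j$ gives
$$h(z)\sum_{T=1}^j\lambda^T\le W_0^p+\tilde b\sum_{t<j}e_t .$$
For the optimal control of $(\mathcal P^j)$, we have $\sum_{t<j}e_t\le(1+1/\delta)G_j(z)$. This proves (10). ∎

### B. The Main Result

**Theorem 2.** *Under Assumptions 1–3, the following are equivalent.*

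1. *$\rho<1$.*
2. *The extended algebraic Riccati equation $G=\mathcal TG$ has a Borel solution $G:Z\to[0,\infty)$.*
3. *$v(\mathcal P^\infty)<\infty$ for every initial condition.*
4. *$\liminf_{T\to\infty}G_T(z)/T=0$ for every $z\in Z$.*
5. *From every initial condition there is an admissible control for which $\mathrm E[|x_t|^2+u_t'R(\xi_t)u_t]$ is finite for all $t$ and tends to zero.*

*When these conditions hold, so do the following.*

*(a) The equation $G=\mathcal TG$ has exactly one tempered solution $G^*$. It is continuous, $\delta\le G^*\le mW$ for some $m$, and $v(\mathcal P^\infty)=G^*[x_0,\xi_0]$.*

*(b) A Borel minimizer $K^*$ for $\mathcal TG^*$ exists. For each such minimizer, $u_t^*=|x_t|K^*(z_t)$ solves $(\mathcal P^\infty)$, and there are $b<\infty$ and $\theta<1$ such that, for all initial conditions,*
$$\mathrm E[|x_t^*|^2+|u_t^*|^2]\le b\,\theta^t\,W(\xi_0)^{p_0}|x_0|^2 .$$

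*(c) If $V$ is usc and $0\le V\le a_VW^p$ with $p\ge p_0$, then $|\mathcal T^jV-G^*|\le b\,\theta^jW^p$ for some $b<\infty$ and $\theta<1$.*

*Proof.* Suppose first that $m_j\to\infty$. Lemmas 5 and 3 give $\rho\ge1$, and Lemma 6 shows that condition 4 fails. Each of conditions 2, 3 and 5 implies condition 4:

- A solution $G$ satisfies $G\ge\delta=G_0$, and hence $G\ge G_T$ for all $T$.
- Condition 3 bounds $G_T(z)$ by (4).
- Under condition 5, the numbers $\mathrm E\ell_t$ are finite and tend to zero, since $\ell_t\le2u_t'Ru_t+2x_t'Qx_t$. Then (4) gives $G_T(z)=o(T)$.

Thus all five conditions fail.

Suppose now that the $m_j$ are bounded. Lemma 4 gives conditions 1, 2 and 4. Under the feedback $u^*$, (7) yields
$$\mathrm E[|x_t^*|^2+|u_t^*|^2]\le L\,\mathrm E\,U[x_t^*,\xi_t]\le L\theta^tU[x_0,\xi_0].$$
With $p=p_0$, this proves the estimate in (b) and condition 5.

Along the same trajectory, the Riccati equation gives
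$$\sum_{t<T}\mathrm E\ell_t+\mathrm E\,G^*[x_T^*,\xi_T]=G^*[x_0,\xi_0].$$
So the cost of $u^*$ is at most $G^*[x_0,\xi_0]$. By (4) and Theorem 1, no admissible control costs less than $G^*[x_0,\xi_0]$. This proves optimality, the value formula and condition 3.

For $V$ as in (c), we have $\mathcal TV\ge G_0$ and $V\le G^*+a_VU$. Induction, with $K^*$ as a competitor for the upper bound, gives
$$G_{j-1}\le\mathcal T^jV\le G^*+a_V\theta^jU,\qquad j\ge1 .$$
Together with (8), this proves (c). Upper semicontinuity served only to make the iterates Borel. The same bounds therefore apply to any tempered fixed point, which must equal $G^*$. ∎

Theorem 3 of [1] follows by taking $N=1$, a one-point space $\Xi$, a polyhedron $\mathcal K$ and $C\succ0$, since its boundedness hypothesis implies condition 4.

If $\mathrm E_\xi[B'B]$ is uniformly positive definite, as in [1], we may also apply Theorem 2 with $C=\operatorname{diag}(0,I)$. Since $\rho$ does not depend on $C$, the control term in condition 5 can then be omitted.

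The next theorem gives other descriptions of $\rho$ and bounds the cost when $\rho\ge1$.

**Theorem 3.** *Under Assumptions 1–3, the following hold.*

*(a) $\rho$ is the largest $\lambda$ for which a $\lambda$-certificate exists.*

*(b) $\rho$ is the infimum of those $\lambda>0$ for which, from every initial condition, some admissible control achieves*
$$\sup_t\lambda^{-t}\,\mathrm E[|x_t|^2+|u_t|^2]<\infty .$$
*Every $\lambda>\rho$ is achieved by a stationary feedback. In particular, $\rho$ does not depend on the choice of $W$.*

*(c) For $\beta>0$, the infimum of $\mathrm E\sum_t\beta^t\ell_t$ is finite at every initial condition if and only if $\beta\rho<1$.*

*(d) Let $\rho\ge1$. There are $z\in Z$ and $c>0$ with $G_T(z)\ge c\sum_{t=1}^T\rho^t$ for all $T$. For each $\lambda>\rho$ there is $a_\lambda$ with $G_T\le a_\lambda\lambda^TW$ for all $T$.*

*Proof.* For $\lambda>0$, call the system with coefficients $\lambda^{-1/2}(A_t,B_t)$ the $\lambda$-system. It satisfies Assumptions 1–3 with other constants. Its admissible trajectories are $\lambda^{-t/2}(x_t,u_t)$. Its homogeneous operator is $\mathcal H/\lambda$, so its threshold is $\rho/\lambda$.

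(a) If $\rho>0$, the $\rho$-system has threshold one. By Lemma 4 its sequence $m_j$ is unbounded, so Lemma 5 supplies a $\rho$-certificate $h\le W$ for the original system. If $\rho=0$, take $h=1$. Lemma 3 excludes larger $\lambda$.

(b) Take $C=I$. For $\lambda>\rho$, apply Theorem 2(b) to the $\lambda$-system. Conversely, if $\lambda$ has the stated property and $\mu>\lambda$, the $\mu$-system satisfies condition 5. Hence $\rho<\mu$, and so $\rho\le\lambda$.

(c) Apply Theorem 2 to the $(1/\beta)$-system.

(d) Apply Lemma 6 to the certificate from (a), at a point where $h>0$. The term $W^{p_0}$ in (10) is absorbed because $G_T\ge\delta$. For $\lambda>\rho$, the optimal feedback of the $\lambda$-system achieves $\sum_t\lambda^{-t}\mathrm E\ell_t\le a_\lambda W(\xi_0)|x_0|^2$. The upper bound follows from (4) and $\lambda>1$. ∎

## V. Application to Scalar-State Systems

Let $N=1$, and let $\mathcal K$ be a fixed nonempty closed set. Put $\hat G=G(1,\cdot)$ and $\bar G=G(-1,\cdot)$. The equation $G=\mathcal TG$ becomes the coupled pair
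$$G(s,\xi)=\min_{K\in\mathcal K}\Big\{K'RK+2sS'K+Q+\mathrm E_\xi\big[\hat G(\eta)(sA+BK)_+^2+\bar G(\eta)(sA+BK)_-^2\big]\Big\},$$
for $s=\pm1$. When $\rho<1$, the minimizers $\hat K$ and $\bar K$ for $G^*$ give the optimal policy
$$u_t^*=\hat K(\xi_t)(x_t)_++\bar K(\xi_t)(x_t)_- .$$
So the two-gain structure of [1] persists on the infinite horizon under correlation. For finite $\Xi$, the threshold is finite-dimensional.

**Proposition 1.** *Let $N=1$, let $\mathcal K$ be fixed, and let $\Xi$ be finite. Then $\rho$ is the infimum, over $K:Z\to\mathcal K$, of the spectral radius of the nonnegative matrix $\mathcal M_K$. Moreover, $\rho\ge1$ if and only if the convex system*
$$h\ge0,\qquad\sum_zh(z)=1,\qquad h\le\mathcal Hh$$
*is feasible. For i.i.d. coefficients,*
$$\rho=\inf_{r>0}\max\{f_1(r),\,f_{-1}(r)/r\},\qquad f_s(r)=\inf_{K\in\mathcal K}\mathrm E\big[(sA+BK)_+^2+r(sA+BK)_-^2\big].\tag{12}$$

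*Proof.* Here $\mathcal L$ consists of the positive vectors. The classical Collatz–Wielandt formula says that a nonnegative matrix $M$ has spectral radius $\inf_{U>0}\max_z(MU)(z)/U(z)$. The gain is chosen separately at each $z$, so interchanging two infima in (6) gives the first claim. The second follows from Theorem 3(a) and the concavity of $\mathcal H$. Formula (12) is (6) with $U=(1,r)$. ∎

Formula (12) is the exact threshold for the infinite-horizon model of [1]. If in that model $\mathcal K=-\mathcal K$, then $\mathcal H1$ is constant, so $\rho=\inf_{K\in\mathcal K}\mathrm E(A+BK)^2$. For $\mathcal K=\mathbb R$ this is the threshold $\mathrm EA^2-(\mathrm E[AB])^2/\mathrm EB^2$ of [2].

Under a nondegeneracy condition, a single initial condition decides solvability.

**Proposition 2.** *Let $N=1$ and let $\mathcal K$ be fixed. Suppose that the laws $P(\xi;\cdot)$ are mutually absolutely continuous, and that $A+sBK<0$ with positive probability for every $K\in\mathcal K$ and $s=\pm1$. If $\rho\ge1$, then $v(\mathcal P^\infty)=\infty$ for every $\xi_0$ and every $x_0\ne0$.*

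*Proof.* Let $h\le W$ be a $1$-certificate, and put $G_\infty=\sup_jG_j$. By Lemma 6, $h$ vanishes wherever $G_\infty$ is finite.

Suppose $G_\infty(z)<\infty$ for some $z=(s,\xi)$. By Lemma 1(a), the gains $K_j(z)$ have a limit point $K\in\mathcal K$. By (5), $\mathcal M_KG_i(z)\le G_\infty(z)$ for every $i$. Hence $G_\infty[As+BK,\eta]<\infty$ almost surely under $P(\xi;\cdot)$.

It follows that $h[As+BK,\eta]=0$ almost surely under this law, and so under all of them. Therefore $h(s,\cdot)\le\mathcal M_Kh(s,\cdot)=0$.

With positive probability $As+BK$ has sign $-s$, so $G_\infty(-s,\cdot)$ is finite somewhere. The same argument gives $h(-s,\cdot)=0$, which contradicts $h\not\equiv0$. Thus $G_\infty\equiv\infty$, and (4) completes the proof. ∎

These hypotheses hold when $(A_t,B_t)$ is a stable Gaussian first-order vector autoregression with nonsingular innovation covariance, with $\xi_t=(A_{t-1},B_{t-1})$.

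## VI. Examples

In all examples $N=1$, $C=I$ and $\delta=1$.

### A. A Closed-Form Threshold

**Example 1** (stochastic volatility). Let $\mathcal K=[0,\infty)$ and
$$(A_t,B_t)=e^{\xi_t}(-a,D_t),\qquad\xi_{t+1}=\phi\xi_t+\sigma\varepsilon_t,$$
where $a>0$ and $|\phi|<1$. The $D_t$ are uniform on $\{1,2\}$, the $\varepsilon_t$ are standard normal, and all are independent. We claim that
$$\rho=\frac{a^2}{4}\exp\frac{2\sigma^2}{(1-\phi)^2}.$$

Denote the right side by $\lambda$, and put $g(x)=x_+^2+4x_-^2$. Direct minimization gives
$$\min_{K\ge0}\mathrm E\,g(-as+DK)=\frac{a^2}{4}g(s),$$
attained at $K=3a/4$ for $s=1$ and at $K=0$ for $s=-1$. Hence $h=g(s)e^{2\xi/(1-\phi)}$ satisfies $\mathcal Hh=\lambda h$, and $\rho\ge\lambda$.

Under these two gains,
$$\mathrm Ex_t^2\le4x_0^2(a^2/4)^t\,\mathrm E\exp\Big(2\sum_{k<t}\xi_k\Big).$$
The sum is Gaussian, with bounded mean and variance $\sigma^2t/(1-\phi)^2+O(1)$. Theorem 3(b) gives $\rho\le\lambda$.

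Here $G_1(-1,\xi)\ge a^2e^{2\xi}$. So no constant bounds the iterates, even when $\rho<1$.

### B. Sharpness

**Example 2** (growth at the threshold). With $A=1$ and $\mathcal K=\{0\}$, we have $\rho=1$ and $G_T=T+1$. The lower bound in Theorem 3(d) is therefore sharp.

For the upper bound, let $a_T\to\infty$ be any sequence with $a_T^{1/T}\to1$. We construct an instance of the i.i.d. model of [1] with $\rho=1$ and $\bar G_T\ge a_T$ for all large $T$.

Take $\mathcal K=[0,\infty)^2$, $A=\sqrt2$ and $B=(\chi Y,-D)$. Here $\chi$ is uniform on $\{0,1\}$, $D$ is uniform on $\{1,1.1\}$, $Y\in(0,1]$, and the three are independent. Put
$$\psi(k)=\tfrac12\mathrm E(\sqrt2-kY)_+^2,$$
which decreases to zero. For $K=(k_1,k_2)\in\mathcal K$,
$$\mathrm E(-A+BK)_-^2\ge1+\psi(k_1),$$
with equality if $k_2=0$. So the indicator of $s=-1$ is a $1$-certificate. Using the gain $(0,1)$ at $s=1$ and $(k,0)$ at $s=-1$ gives a triangular matrix $\mathcal M_K$ with spectral radius $1+\psi(k)$. Hence $\rho=1$.

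The recursion gives $\bar G_{j+1}\ge\inf_{k_1\ge0}\{k_1^2+(1+\psi(k_1))\bar G_j\}$. Distinguishing $k_1\ge k$ from $k_1<k$, induction yields
$$\bar G_T\ge\min\{k^2,(1+\psi(k))^T\}\qquad\text{for every }k>0 .$$

The function $\omega(k)=12\sup\{a_T^{1/T}-1:a_T\ge k^2\}$ is nonincreasing and tends to zero. We can therefore choose $Y$ with $\mathbb P(Y\le1/k)\ge\omega(k)$ for large $k$. Since $\psi(k)\ge\mathbb P(Y\le1/k)/12$, taking $k=\sqrt{a_T}$ gives $\bar G_T\ge a_T$ for large $T$.

**Example 3** (the role of Assumption 1). Let $\Xi=\{1,2,\dots\}$, $B=0$ and $\mathcal K=\{0\}$. From $\xi=k$, let $(\eta,A)$ equal $(k+1,\sqrt2\,k/(k+1))$ or $(1,0)$, each with probability $1/2$. The factor is uniformly ergodic, the coefficients are bounded, and (2) holds with $W(k)=k$ and $\kappa=1$.

Starting from $\xi_0=k$, we have $\mathrm Ex_t^2=x_0^2k^2/(k+t)^2$. The cost is finite at every initial condition, but the decay is not exponential. So Theorem 2 fails for $\kappa=1$.

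Now add a point at infinity, from which $(\eta,A)=(1,0)$. The space becomes compact, and (2) holds with $W=1$ and any $\kappa$, but the kernel is discontinuous at the new point. Thus the continuity requirements cannot be dropped either.

**Example 4** (a correction). Theorem 4 of [1], in the version cited here, asserts that the Riccati equations are solvable if
$$\mathrm EA^2+\lambda_{\max}(\mathrm E[B'B])\max_{K\in\mathcal K}|K|<1 .$$
Take $A=0.6$, $B$ uniform on $\{0.5,0.7\}$ and $\mathcal K=[1,1.1]$. The left side is $0.767$. However, $A+BK>0$ and $\mathrm E(A+BK)^2\ge1.45$ for all $K\in\mathcal K$. The indicator of $s=1$ is therefore a $1.45$-certificate, and no nonnegative solution exists. The correct test is $\rho<1$, with $\rho$ given by (12).

## VII. Conclusion

Under Assumptions 1–3, one number $\rho$ decides whether the constrained infinite-horizon problem has finite cost at every initial condition. Below the threshold, the Riccati equation has a unique tempered solution, and its feedback is optimal and exponentially stabilizing. At or above the threshold, a certificate forces at least linear growth of the cost at some initial condition. For a scalar state the policy has two gains for each value of the factor, while for a vector state the Riccati equation is a functional equation on $\mathbb S\times\Xi$. Indefinite weights, and weights that do not penalize the whole state, are not covered.
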